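# Semidefinite Lifts for All Lebesgue Norms of Univariate Polynomials

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider the polynomials of degree at most $d$ in the unit ball of $L^q([0,1])$. For every real $q\ge1$, we show that this set is approximated within a factor $1+\epsilon$ by the projection of a linear matrix inequality of size $O((d+\log(1/\epsilon))^6)$, with a constant depending only on $q$. For integer $q$ there is an exact representation of size $O(q^4d^3)$. For non-integer $q$ and $d\ge2$ there is no exact representation. We apply this to norm-constrained linear problems in $L^q([0,1])$, $1<q\le\infty$, with analytic data, finitely many independent equality constraints and a Slater point. Their optimal value is given to accuracy $\epsilon$ by one semidefinite program of size $O(\log^6(1/\epsilon))$. In contrast, restriction to a fixed subspace needs a worst-case dimension of at least a power of $1/\epsilon$, unless the conjugate exponent is an even integer.

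## 1 Introduction

Optimizing a linear functional over a ball in a function space, subject to finitely many linear equations, is a problem that goes back to Markov's work on bounded densities. Its classical theory is due to Ahiezer and Krein [1, 8]. Semidefinite programming entered the subject much later, with the description of nonnegative polynomials by sums of squares [10].

Devolder, Glineur and Nesterov [3] brought these two lines together. They restrict the unknown function to be a polynomial and express the norm constraint in a form suited to interior-point methods. In Lebesgue spaces their approach has two limitations. First, it needs $q=\infty$ or an even integer $q$. For any other exponent, $|p(t)|^q$ is singular at the simple zeros of $p$, and these zeros move with the unknown. Second, its error bound depends on how well polynomials approximate the optimal solution, which is usually not smooth even when the data are affine.

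We remove the first limitation for every real $q$, at a cost polynomial in the degree and in the number of correct digits (Theorem 3). We also determine the exponents for which an exact representation exists (Theorems 1 and 2). Applied to the dual problem, these results remove the second limitation, since the error then depends only on the approximation of the data (Theorem 4).

Two identities carry the argument. The first expresses the mean of a smoothed absolute value as a finite-dimensional minimum of $L^1$ norms, and fractional powers are superpositions of such smoothed absolute values. The second reduces odd powers to a weighted inequality for the $L^1$ norm. The case $q=1$ is thus a tool for the others, and we prove it in the weighted form that we need.

Besides [3, 10], the closest earlier work concerns the moments of bounded functions, which form the polar of the $L^1$ ball. The exponential transform [1, 8] describes this set by matrix inequalities that are nonlinear in the moments. Lasserre [9] uses an infinite hierarchy of linear ones. Haddad and Halder [6] show that the set is semialgebraic but not a spectrahedron. Being convex and semialgebraic does not imply semidefinite representability [12]. We know of no earlier exact representation for odd $q\ge3$, and of none with size polylogarithmic in $1/\epsilon$ for non-integer $q$.

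Conic approximations of logarithmic size originate with Ben-Tal and Nemirovski [2]. We borrow the use of integral representations and repeated square roots from [4], the passage from factorizations to lifts from [5], and the analytic approximation tools from [13]. The construction of sign functions with prescribed Fourier coefficients in Lemma 5 follows the classical theory of $L^1$ approximation [1, 11].

## 2 Problem class and lifts

Write $\|\cdot\|_q$ for the norm of $L^q([0,1])$ and $q'$ for the conjugate exponent. Given $\gamma,\alpha_1,\dots,\alpha_L\in L^{q'}$, $b\in\mathbb R^L$ and $M>0$, the problem of [3] is

$$P^*=\inf_{x\in L^q}\int_0^1\gamma x\,dt\quad\text{s.t.}\quad\int_0^1\alpha_ix\,dt=b_i\ \ (i=1,\dots,L),\qquad\|x\|_q\le M.\tag{P}$$

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$, and let

$$\mathcal B_{d,q}=\{p\in\mathcal P_d:\|p\|_q\le1\}.$$

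The polynomial restriction of (P) involves $\mathcal B_{d,q}$. When the data are polynomials, the dual of (P) involves $\mathcal B_{d,q'}$.

A set has a *lift of size $N$* if it is a projection of the solution set of finitely many linear equations and one linear matrix inequality of order $N$. A function has a lift if its epigraph has one. Sizes add under intersections of sets and sums of functions, and they do not increase under affine substitutions. If $C$ is nonempty and bounded, homogenizing a lift of $C$ gives a lift of $\{(p,\eta):\eta\ge0,\ p\in\eta C\}$ whose size is larger by one. All our bounds concern size. We make no claim about bit complexity or conditioning.

We say that a kernel $K(x,y)$ *splits into $N$ terms* if

$$K(x,y)=\Big\|\sum_{\nu=1}^Nu_\nu(x)\otimes v_\nu(y)\Big\|^2,$$

where the $u_\nu(x)$ lie in a real Hilbert space depending only on $x$, and the $v_\nu(y)$ in one depending only on $y$. By taking direct sums, the numbers of terms add when kernels are added. The next lemma is a form of the factorization theorem of [5].

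**Lemma 1.** *Let $\Phi:\mathcal P_d\to\mathbb R$. For each $\tilde p\in\mathcal P_d$, let $\Lambda_{\tilde p}$ be an affine function with $\Lambda_{\tilde p}(\tilde p)=\Phi(\tilde p)$. If $\Phi(p)-\Lambda_{\tilde p}(p)$ splits into $N$ terms, then $\Phi$ has a lift of size $N+1$.*

*Proof.* The kernel equals $\operatorname{tr}(U(p)V(\tilde p))$, where $U(p)$ and $V(\tilde p)$ are the Gram matrices of the $u_\nu$ and of the $v_\nu$. Consider the system

$$U\succeq0,\qquad\eta_0\ge0,\qquad\eta-\eta_0-\Lambda_{\tilde p}(p)=\operatorname{tr}(UV(\tilde p))\quad\forall\tilde p.$$

The equations are affine in $(p,\eta,\eta_0,U)$, so finitely many of them imply the others. If $\eta\ge\Phi(p)$, then $U=U(p)$ and $\eta_0=\eta-\Phi(p)$ solve the system. Conversely, the equation for $\tilde p=p$ gives $\eta\ge\Phi(p)$. □

Doubling the exponent is cheap.

**Lemma 2.** *Let $\epsilon\ge0$ and $\mathcal B_{2d,q}\subset C\subset(1+\epsilon)\mathcal B_{2d,q}$, where $C$ has a lift of size $N$. Then some set $C'$ with $\mathcal B_{d,2q}\subset C'\subset(1+\epsilon)\mathcal B_{d,2q}$ has a lift of size $N+d+2$.*

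*Proof.* Let $\mathbf p$ be the coefficient vector of $p$. Define $C'$ by the existence of a matrix $Y$ such that

$$\begin{pmatrix}1&\mathbf p^T\\\mathbf p&Y\end{pmatrix}\succeq0,\qquad r(t):=\sum_{i,j=0}^dY_{ij}t^{i+j}\in C.$$

The matrix inequality implies $r\ge p^2$ pointwise, so that $\|p\|_{2q}^2\le\|r\|_q\le1+\epsilon$. For $p\in\mathcal B_{d,2q}$ we can take $Y=\mathbf p\mathbf p^T$. □

## 3 Exact finite-dimensional representations

### 3.1 A weighted sum-of-squares identity

Call $E\subset\mathbb R$ *elementary* if it is a finite, possibly empty, union of disjoint intervals $[a_j,b_j]$ with $a_j<b_j$. Put

$$A_E=\prod_j(z-a_j),\qquad B_E=\prod_j(z-b_j),\qquad\Pi_E=A_EB_E,\qquad W_E=B_E/A_E.$$

The polynomial $\Pi_E$ is negative exactly in the interior of $E$. The function $W_E$ is the exponential transform of $E$ [1], and

$$W_E=1-\sum_j\frac{w_j}{z-a_j},\qquad w_j=(b_j-a_j)\prod_{i\ne j}\frac{a_j-b_i}{a_j-a_i}>0.$$

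Let $\mu_E=\sum_jw_j\delta_{a_j}$. We expand all functions in Laurent series at infinity, writing $[\cdot]_+$ for the polynomial part and $\operatorname{Res}$ for the coefficient of $z^{-1}$. Since $\log W_E=-\int_E(z-t)^{-1}dt$, every polynomial $g$ satisfies

$$\operatorname{Res}(gW_E)=-\int g\,d\mu_E,\qquad\operatorname{Res}(g\log W_E)=-\int_Eg\,dt.\tag1$$

**Lemma 3.** *Fix $n\ge0$. For elementary sets $E,F$ and polynomials $h$ with $\deg(B_Fh)\le n$, we have*

$$\int_{\mathbb R}(1_E-1_F)\,\Pi_Fh^2\,dt=\Big\|\sum_{\nu=1}^Nu_\nu(E)\otimes v_\nu(F,h)\Big\|^2,$$

*where $N\le(n+1)(n+2)$ and each $v_\nu(F,\cdot)$ is a linear map into a Hilbert space depending only on $F$.*

*Proof.* Denote the integral by $S$, and let $H_\lambda=\lambda W_E+(1-\lambda)W_F=1+O(z^{-1})$. We have

$$\partial_\lambda\log H_\lambda=\frac1\lambda\Big(1-\frac{W_F}{H_\lambda}\Big),\qquad\Pi_FW_F=B_F^2.$$

Polynomials have no residue, so (1) gives

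$$S=-\operatorname{Res}\big(\Pi_Fh^2(\log H_1-\log H_0)\big)=\int_0^1\operatorname{Res}\frac{(B_Fh)^2}{H_\lambda}\,\frac{d\lambda}\lambda.$$

Let $g_\lambda=[B_Fh/H_\lambda]_+$. Then

$$\frac{(B_Fh)^2}{H_\lambda}-2B_Fhg_\lambda+H_\lambda g_\lambda^2=H_\lambda\Big(\frac{B_Fh}{H_\lambda}-g_\lambda\Big)^2=O(z^{-2}).$$

The residue in the integrand therefore equals $-\operatorname{Res}(H_\lambda g_\lambda^2)$. Using (1) again,

$$S=\int_0^1\!\!\int g_\lambda^2\,d\mu_E\,d\lambda+\int_0^1\!\!\int g_\lambda^2\,d\mu_F\,\frac{1-\lambda}\lambda\,d\lambda.\tag2$$

It remains to separate $E$ from $(F,h)$. Put $V=1-W_E=O(z^{-1})$ and $J_\lambda=\lambda+(1-\lambda)W_F$. Since $H_\lambda=J_\lambda-\lambda V$,

$$g_\lambda=\sum_{k=0}^n[G_kV^k]_+,\qquad G_k=\lambda^kB_Fh\,J_\lambda^{-k-1}=\sum_{i\le n}\beta_{ik}(\lambda)z^i.$$

The $\beta_{ik}$ are polynomials in $\lambda$. They are linear in $h$ and do not depend on $E$. The first term of (2) is the squared norm of

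$$\sum_{0\le k\le i\le n}[z^iV^k]_+\otimes\beta_{ik}\qquad\text{in }L^2(\mu_E)\otimes L^2(0,1).$$

For the second term, write $V^k=\sum_{i\ge k}c_{ik}(E)z^{-i}$, so that

$$g_\lambda=[G_0]_++\sum_{1\le k\le i\le n}c_{ik}(E)\,[z^{-i}G_k]_+.$$

Each bracket is a polynomial in $(\lambda,z)$ that is linear in $h$ and independent of $E$. At $\lambda=0$ each bracket vanishes on the support of $\mu_F$. This is clear for $k\ge1$, and for $k=0$ it holds because $G_0$ then equals $A_Fh$. Hence all brackets belong to $L^2\big(\frac{1-\lambda}\lambda d\lambda\otimes\mu_F\big)$, and the second term splits with scalar factors $u_\nu$. Each of the two sums has at most $(n+1)(n+2)/2$ terms. □

**Lemma 4.** *Fix $n,r\ge0$. For step functions $\sigma:[0,1]\to\{-1,1\}$, $p\in\mathcal P_{2n}$ and $h\in\mathcal P_r$, we have*

$$\int_0^1(|p|-\sigma p)h^2\,dt=\Big\|\sum_{\nu=1}^Nu_\nu(\sigma)\otimes v_\nu(p,h)\Big\|^2,$$

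*where $N\le2(n+r+2)^2$ and each $v_\nu(p,\cdot)$ is a linear map into a Hilbert space depending only on $p$.*

*Proof.* For $p=0$ take $v_\nu=0$. Otherwise write $p=\pm\Pi\rho$, where $\Pi$ is the monic polynomial with simple zeros at the sign changes of $p$ in $(0,1)$, and $\rho\ge0$ on $[0,1]$. The Markov–Lukács theorem [8] gives

$$\rho=g_1^2-t(t-1)g_2^2\ \ \text{if }\deg\Pi\text{ is even},\qquad\rho=tg_1^2-(t-1)g_2^2\ \ \text{if }\deg\Pi\text{ is odd},$$

with both terms of degree at most $2n-\deg\Pi$.

Consider the pair $\Pi,\ t(t-1)\Pi$ in the first case and the pair $t\Pi,\ (t-1)\Pi$ in the second. Both members of the pair are monic of even degree with simple zeros in $[0,1]$, and they have opposite signs on $(0,1)$. Hence

$$p=\Pi_{F_1}h_1^2-\Pi_{F_2}h_2^2,$$

where $F_1,F_2\subset[0,1]$ are elementary, $\deg(B_{F_i}h_i)\le n$, and $p\,\Pi_{F_1}\ge0\ge p\,\Pi_{F_2}$ on $[0,1]$.

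Let $E_\pm$ be the elementary sets that agree with $\{\sigma=\pm1\}$ up to finitely many points. Almost everywhere on $[0,1]$,

$$|p|-\sigma p=2(1_{E_-}-1_{F_1})\Pi_{F_1}h_1^2+2(1_{E_+}-1_{F_2})\Pi_{F_2}h_2^2.$$

Multiply by $h^2$ and apply Lemma 3 to both terms, with $n+r$ in place of $n$. □

### 3.2 Integer exponents

**Theorem 1.** *For all integers $q,d\ge1$, the ball $\mathcal B_{d,q}$ has a lift of size at most $cq^4d^3$, where $c$ is an absolute constant. The function $\|\cdot\|_1$ on $\mathcal P_d$ has a lift of size at most $cd^2$.*

*Proof.* First let $q=2m+1$ be odd, and set $\operatorname{sgn}0=1$. The gap between $|x|^q$ and its tangent at $y$ is

$$\begin{aligned}D(x,y)&=|x|^q-qy^{2m}x\operatorname{sgn}y+(q-1)|y|^q\\&=qy^{2m}(|x|-x\operatorname{sgn}y)+(|x|-|y|)^2\sum_{k=0}^{q-2}(k+1)|x|^{q-2-k}|y|^k.\end{aligned}$$

Since $q-2$ is odd, each product $|x|^{q-2-k}|y|^k$ is $|x|$ or $|y|$ times the square of a monomial. We now use

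$$2|x|(|x|-|y|)^2=(|x|+x\operatorname{sgn}y)(x-y)^2+(|x|-x\operatorname{sgn}y)(x+y)^2,$$

together with the same identity with $x$ and $y$ exchanged. It follows that $D$ is a sum of $2q-1$ terms of the forms

$$(|x|\pm x\operatorname{sgn}y)\,g(x,y)^2\qquad\text{and}\qquad(|y|\pm y\operatorname{sgn}x)\,g(x,y)^2,$$

where each $g$ is homogeneous of degree $m$ and has at most two monomials.

Substitute $x=p(t)$ and $y=\tilde p(t)$, and integrate over $[0,1]$. In a term of the first form, expand the powers of $\tilde p$ in powers of $t$. This gives $g(p,\tilde p)=\sum_jc_j(\tilde p)h_j$ with at most $2(md+1)$ summands, where the $c_j$ are scalars and each $h_j\in\mathcal P_{md}$ depends only on $p$. By Lemma 4 with $\sigma=\mp\operatorname{sgn}\tilde p$, the integral of this term is

$$\Big\|\sum_{\nu,j}c_j(\tilde p)u_\nu(\sigma)\otimes v_\nu(p,h_j)\Big\|^2.$$

It therefore splits into $O(q^3d^3)$ terms. Terms of the second form are treated in the same way, with $p$ and $\tilde p$ exchanged.

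Lemma 1 now gives a lift of $\|\cdot\|_q^q$ of size $O(q^4d^3)$. For $q=1$ there is a single term, with $g=1$, and the size is $O(d^2)$.

Finally, let $q=2^kq_0$ with $q_0$ odd. Apply Lemma 2 $k$ times with $\epsilon=0$, starting from $\mathcal B_{2^kd,q_0}$. The size is $O(q_0^4(2^kd)^3)=O(q^4d^3)$. □

### 3.3 Non-integer exponents

**Theorem 2.** *If $q>1$ is real and not an integer, and $d\ge2$, then $\mathcal B_{d,q}$ is not semialgebraic. In particular, it has no lift.*

*Proof.* Suppose that the ball is semialgebraic. Then $\|\cdot\|_q$ is a semialgebraic function on $\mathcal P_d$. For $0<a<1$,

$$\|t-a\|_q=h(a)\Big(1+\Big(\frac a{1-a}\Big)^{q+1}\Big)^{1/q},\qquad h(a)=\Big(\frac{(1-a)^{q+1}}{q+1}\Big)^{1/q}.$$

Subtracting the Taylor polynomial of $h$ of degree $\lceil q+1\rceil$ leaves a semialgebraic function asymptotic to $h(0)a^{q+1}/q$ as $a\downarrow0$. Semialgebraic germs have Puiseux expansions, so $q$ is rational.

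Consequently, the function

$$R(x)=x(1+x^2)^{-q}\,\|1+x^2t^2\|_q^q=(1+x^2)^{-q}\int_0^x(1+u^2)^q\,du$$

is algebraic over $\mathbb C(x)$. It satisfies

$$(1+x^2)R'+2qxR=1+x^2.\tag3$$

All its algebraic conjugates satisfy (3), so their average is a rational solution $R_0$. (This is the classical trace argument of Abel and Liouville.)

The function $R_0$ has no pole outside $\pm i$, because the term containing $R_0'$ could not be cancelled there. A pole of order $k$ at $\pm i$ would produce a pole of the same order on the left of (3), with leading coefficient multiplied by $\pm2i(q-k)\ne0$. Thus $R_0$ is a polynomial, and comparing degrees shows that it has degree one. But (3) forces $R_0(i)=R_0(-i)=0$, a contradiction.

Sets with a lift are semialgebraic by the Tarski–Seidenberg theorem. □

## 4 Approximate representations for every exponent

By Lemma 2, it is enough to treat exponents $s\in(1,2)$. We first do so on the circle, and then return to the interval. Constants in this section may depend on the exponent.

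Let $\mathcal T_n$ be the space of real trigonometric polynomials in $u$ of degree at most $n$. We write $\operatorname{av}$ for the mean over a period and $z=e^{iu}$. For $\tau>0$, define the smoothed absolute value

$$\phi_\tau(x)=x\arctan\frac x\tau-\frac\tau2\log\Big(1+\frac{x^2}{\tau^2}\Big).$$

It satisfies

$$\phi_\tau(0)=\phi_\tau'(0)=0,\qquad\phi_\tau''(x)=\frac\tau{x^2+\tau^2},\qquad0\le\phi_\tau(x)\le\min\Big\{\frac\pi2|x|,\frac{x^2}{2\tau}\Big\}.\tag4$$

### 4.1 Smoothing by one additional frequency

**Lemma 5.** *For $f\in\mathcal T_n$ and $\tau>0$,*

$$\operatorname{av}\phi_\tau(f)=\min_{\rho,r}\Big\{\frac\pi4\operatorname{av}\big(|f+r|+|f-r|\big)-\tau-\tau\log\frac\rho\tau\Big\},\tag5$$

*where $\rho>0$ and $r\in\rho\cos((n+1)u)+\mathcal T_n$. There is a minimizer with $\tau\le\rho\le\tau+\max|f|$ at which the first term in the braces is at most $\tau+\frac\pi2\max|f|$.*

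*Proof.* The function $\tau+if$ has positive real part. By the argument principle, the polynomial $z^n(\tau+if)$ has exactly $n$ zeros $z_j$ in the open unit disc, and it has none on the circle. Put $B=\prod_j(1-\bar z_jz)$. Then

$$\tau+if=A\bar B\qquad\text{on }|z|=1,$$

where $A$ and $B$ are polynomials of degree at most $n$ without zeros in the closed disc. After multiplying both by the same constant of modulus one, we may assume that $\rho_0:=A(0)B(0)$ is positive. The mean value property gives

$$\log\rho_0=\operatorname{av}\log|\tau+if|.\tag6$$

Define $\theta=\arctan(f/\tau)$ and $r_0=\operatorname{Re}(z^{n+1}\bar A\bar B)$. Since $\deg(AB)\le2n$, we have $r_0\in\rho_0\cos((n+1)u)+\mathcal T_n$.

Let $A^\sharp$ and $B^\sharp$ be the polynomials equal to $z^{n+1}\bar A$ and $z^{n+1}\bar B$ on the circle. They vanish at $0$, and $|B^\sharp|\le|B|$ in the closed disc by the maximum principle. For $|\zeta|<1$, the function

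$$W_\zeta=\frac{A+\zeta A^\sharp}{B-\zeta B^\sharp}$$

is therefore holomorphic near the closed disc. On the circle,

$$|B-\zeta B^\sharp|^2\,W_\zeta=(1-|\zeta|^2)\tau+i\Big((1+|\zeta|^2)f+2\operatorname{Im}(\zeta z^{n+1}\bar A\bar B)\Big).\tag7$$

Hence $\operatorname{Re}W_\zeta>0$ in the closed disc, and its principal logarithm is holomorphic there. Since $A^\sharp B+AB^\sharp=2\tau z^{n+1}$,

$$\frac{W_\zeta}{W_0}=1+\frac{2\tau\zeta z^{n+1}}{A(B-\zeta B^\sharp)},\qquad\text{so}\qquad\log W_\zeta=\log W_0+\frac{2\tau\zeta}{\rho_0}z^{n+1}+O(z^{n+2}).$$

Take imaginary parts on the circle, where $\arg W_0=\theta$, and let $\zeta\to\pm i$ radially. By (7), $\arg W_\zeta$ converges boundedly and almost everywhere to $\frac\pi2\operatorname{sgn}(f\pm r_0)$. We conclude that

$$\frac\pi2\operatorname{sgn}(f\pm r_0)-\theta\mp\frac{2\tau}{\rho_0}\cos((n+1)u)\qquad\text{is orthogonal to }\mathcal T_{n+1}.$$

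For every admissible pair $(\rho,r)$, it follows that

$$\frac\pi2\operatorname{av}|f\pm r|\ge\frac\pi2\operatorname{av}\big((f\pm r)\operatorname{sgn}(f\pm r_0)\big)=\operatorname{av}(f\theta)\pm\operatorname{av}(r\theta)+\frac{\tau\rho}{\rho_0},$$

with equality at $(\rho_0,r_0)$. Average over the two signs. The expression minimized in (5) is then at least

$$\operatorname{av}(f\theta)-\tau\log\frac{\rho_0}\tau+\tau\Big(\frac\rho{\rho_0}-1-\log\frac\rho{\rho_0}\Big),$$

again with equality at $(\rho_0,r_0)$. The last term is nonnegative and vanishes at $\rho_0$. By (6), the first two terms add up to $\operatorname{av}\phi_\tau(f)$. This proves (5).

The bounds on $\rho_0$ follow from (6). At $(\rho_0,r_0)$, the first term in the braces equals $\operatorname{av}(f\theta)+\tau$. □

The degree of $r$ does not depend on $\tau$. This is what allows exponentially small smoothing scales.

### 4.2 Fractional powers on the circle

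**Lemma 6.** *Let $1<s<2$, $n\ge1$, $0<\epsilon\le\frac12$ and $\lambda=\log(2n/\epsilon)$. There is a set $C\subset\mathcal T_n$ with a lift of size $O(\lambda^2(n+\lambda)^2)$ such that*

$$\{f:\operatorname{av}|f|^s\le1\}\subset C\subset\{f:\operatorname{av}|f|^s\le1+3\epsilon\}.$$

*Proof.* Let $Q$ be the box of all $f\in\mathcal T_n$ whose cosine and sine coefficients are at most $2$ in absolute value. It contains the set on the left, and its elements are bounded by $R=4n+2$.

*Step 1: superposition.* The function $g(v)=e^{sv}/(1+e^{2v})$ has Fourier transform

$$\hat g(\xi)=\frac\pi{2\sin(\pi(s-i\xi)/2)},\qquad|\hat g(\xi)|\le\frac\pi{2\sinh(\pi|\xi|/2)}.$$

For $0<h\le1$, Poisson summation gives $h\sum_{j\in\mathbb Z}g(jh-v)=\hat g(0)+O(e^{-\pi^2/h})$, uniformly in $v$. Put

$$\tau_j=e^{jh},\qquad\omega_j=\frac{s(s-1)}{\hat g(0)}\,h\,\tau_j^{s-1}>0.$$

Taking $v=\log|x|$ and using (4), we obtain

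$$\sum_j\omega_j\phi_{\tau_j}''(x)=s(s-1)|x|^{s-2}\big(1+O(e^{-\pi^2/h})\big).$$

Integrating twice from $0$ gives $\sum_j\omega_j\phi_{\tau_j}(x)=|x|^s(1+O(e^{-\pi^2/h}))$. For $|x|\le R$, the bounds in (4) show that the terms with $|jh|>T$ contribute $O(Re^{-(s-1)T}+R^2e^{-(2-s)T})$.

Choose $1/h$ and $T$ to be sufficiently large multiples of $\lambda$. The set $J=\{j:|jh|\le T\}$ then has $O(\lambda^2)$ elements, and

$$\Big||x|^s-\sum_{j\in J}\omega_j\phi_{\tau_j}(x)\Big|\le\epsilon\qquad\text{for }|x|\le R.\tag8$$

For $j\in J$, both $\tau_j$ and $\omega_j$ are at most $e^{O(\lambda)}$. We can therefore choose $\delta=2^{-k}\le\frac14$, with $k=O(\lambda)$, such that

$$6\delta\sum_{j\in J}\omega_j(R+\tau_j)\le\epsilon.\tag9$$

*Step 2: the $L^1$ terms.* For $w\in\mathcal T_{n+1}$, let $Sw\in\mathcal P_D$ be the Taylor polynomial of $t\mapsto w(2\pi t)$ at $0$. Its error on $[0,1]$ is at most

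$$(2n+3)\frac{(2\pi(n+1))^{D+1}}{(D+1)!}\operatorname{av}|w|.$$

This is at most $\delta\operatorname{av}|w|$ for some $D=O(n+\lambda)$. The function $\nu(w)=\|Sw\|_1/(1-\delta)$ then satisfies

$$\operatorname{av}|w|\le\nu(w)\le(1+3\delta)\operatorname{av}|w|.$$

By Theorem 1, it has a lift of size $O((n+\lambda)^2)$.

*Step 3: the logarithm.* The function $\chi(x)=(x^{-\delta}-1)/\delta$ satisfies $\chi(x)\ge-\log x$ for all $x>0$. For $x\ge1$,

$$\chi(x)+\log x\le\tfrac\delta2\log^2x\le\delta x.$$

Moreover, $y\ge x^{-\delta}$ holds if and only if there are numbers $x_0=x,x_1,\dots,x_k$ with $x_{i+1}^2\le x_i$ for $i<k$, $x_k\ge0$ and $yx_k\ge1$. These are $2\times2$ matrix inequalities, so $\chi$ has a lift of size $O(\lambda)$.

*Step 4: assembly.* For $(\rho,r)$ as in Lemma 5, put

$$\Psi_j(f,\rho,r)=\frac\pi4\big(\nu(f+r)+\nu(f-r)\big)-\tau_j+\tau_j\chi(\rho/\tau_j).$$

Lemma 5 gives $\Psi_j\ge\operatorname{av}\phi_{\tau_j}(f)$. If $f\in Q$, the excess at the minimizer of Lemma 5 is at most

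$$3\delta\Big(\tau_j+\frac\pi2R\Big)+\delta(\tau_j+R)\le6\delta(R+\tau_j).$$

Let $C$ be the set of $f\in Q$ for which there are admissible pairs $(\rho_j,r_j)$ with

$$\sum_{j\in J}\omega_j\Psi_j(f,\rho_j,r_j)\le1+2\epsilon.$$

Both inclusions follow from (8) and (9). The size of the lift is $O(|J|(n+\lambda)^2)$. □

### 4.3 Representation result

It remains to pass from the interval to the circle. For $d\ge1$ and $0<\epsilon\le\frac12$, write $\ell=d+\log(1/\epsilon)$.

**Lemma 7.** *For $1<s<2$, there is a linear map $K:\mathcal P_d\to\mathcal T_n$ with $n=O(\ell^2)$ such that*

$$\Big|(\operatorname{av}|Kp|^s)^{1/s}-\|p\|_s\Big|\le\epsilon\|p\|_s\qquad\text{for all }p\in\mathcal P_d.$$

*Proof.* Let $\|p\|_s=1$. The coefficients of $p$ are at most $e^{O(d)}$, as one sees from its Legendre expansion. The function

$$g(v)=p\Big(\frac{1+\tanh v}2\Big)\,(\sqrt2\cosh v)^{-2/s}$$

has norm one in $L^s(\mathbb R)$. In the strip $|\operatorname{Im}v|\le\pi/4$ we have $|\tanh v|\le1$ and $\operatorname{Re}\cosh v\ge e^{|\operatorname{Re}v|}/(2\sqrt2)$. Thus $g$ is holomorphic in this strip, with $|g(v)|\le e^{O(d)-|\operatorname{Re}v|}$.

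For $T\ge1$, consider the $T$-periodic function $G(v)=\sum_{j\in\mathbb Z}g(v+jT)$. On $[-T/2,T/2]$ it differs from $g$ by at most $e^{O(d)-T/2}$. The $L^s$ norm of $g$ outside this interval satisfies the same bound. The $k$-th Fourier coefficient of $G$ is $T^{-1}\hat g(2\pi k/T)$, and shifting the contour bounds it by $e^{O(d)-\pi^2|k|/(2T)}$.

Take $T$ to be a large multiple of $\ell$, and $n$ a large multiple of $T\ell$. The partial Fourier sum $G_n$ of degree $n$ then has norm within $\epsilon$ of one in $L^s([-T/2,T/2])$. Set $(Kp)(u)=T^{1/s}G_n(Tu/2\pi)$. This construction is linear in $p$. □

**Theorem 3.** *For every real $q\ge1$ there is a constant $c_q$ with the following property. For all $d\ge1$ and $0<\epsilon\le\frac12$, there is a set $C$ with*

$$\mathcal B_{d,q}\subset C\subset(1+\epsilon)\mathcal B_{d,q}$$

*that has a lift of size at most $c_q\,(d+\log(1/\epsilon))^6$.*

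*Proof.* Let $1<q<2$. Take the set of all $p$ such that $Kp/(1+\epsilon)$ lies in the set of Lemma 6. It contains $\mathcal B_{d,q}$ and is contained in $\frac{(1+\epsilon)(1+3\epsilon)}{1-\epsilon}\mathcal B_{d,q}$. Here $n=O(\ell^2)$ and $\lambda=O(\ell)$, so the size is $O(\ell^6)$. Replacing $\epsilon$ by $\epsilon/10$ gives the claim.

The case $q=1$ is covered by Theorem 1. Any other exponent can be written as $q=2^ks$ with $1\le s<2$. We start from degree $2^kd$ and exponent $s$, and apply Lemma 2 $k$ times. □

## 5 Consequences for infinite-dimensional problems

### Lebesgue spaces

Theorem 3, together with [10] for $q=\infty$, gives an approximate semidefinite formulation of the polynomial restriction of (P) for every exponent. It is more effective, however, to apply the theorem to the dual problem.

Let $1<q\le\infty$. Let $\gamma^{(d)}$ and $\alpha_i^{(d)}$ be best approximations of the data from $\mathcal P_d$ in $L^{q'}$, and let $e_d$ be the largest of their errors. With $C$ the set of Theorem 3 for the exponent $q'$, consider the semidefinite program

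$$D^*_{d,\epsilon}=\sup\Big\{b^Ty-M\eta\ :\ \eta\ge0,\ \ \gamma^{(d)}-\sum_iy_i\alpha_i^{(d)}\in\eta C\Big\}.$$

Its size is $O((d+\log(1/\epsilon))^6)$, and the set $C$ does not depend on the data.

**Theorem 4.** *Let $1<q\le\infty$. Assume that*

1. *the functions $\alpha_1,\dots,\alpha_L$ are linearly independent,*
2. *problem* (P) *has a feasible point $\hat x$ with $\|\hat x\|_q<M$.*

*Then there is a constant $c$, depending only on the problem, such that*

$$|D^*_{d,\epsilon}-P^*|\le c\,(e_d+\epsilon)$$

*whenever $e_d+\epsilon$ is small enough. If the data are analytic in a neighbourhood of $[0,1]$, then $P^*$ is obtained to accuracy $\epsilon$ from a semidefinite program of size $O(\log^6(1/\epsilon))$, with a constant depending on the problem.*

*Proof.* The ball of $L^q$ is weak\* compact, so the minimax theorem gives $P^*=\sup_yD(y)$, where

$$D(y)=b^Ty-M\Big\|\gamma-\sum_iy_i\alpha_i\Big\|_{q'}.$$

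Since $b^Ty=\int_0^1\hat x\sum_iy_i\alpha_i\,dt$, the two assumptions yield a constant $\kappa>0$ with

$$D(y)\le M\|\gamma\|_{q'}-(M-\|\hat x\|_q)\Big\|\sum_iy_i\alpha_i\Big\|_{q'}\le M\|\gamma\|_{q'}-\kappa|y|.$$

Let $\tilde D(y)$ be the value of the semidefinite program for fixed $y$. The gauge of $C$ lies between $\|\cdot\|_{q'}/(1+\epsilon)$ and $\|\cdot\|_{q'}$. Hence

$$|\tilde D(y)-D(y)|\le c_0(e_d+\epsilon)(1+|y|),$$

with $c_0$ depending only on the problem. Once $c_0(e_d+\epsilon)\le\kappa/2$, comparison with $y=0$ shows that both suprema may be taken over a fixed ball. This proves the estimate.

For analytic data, $e_d$ decreases geometrically, so $d=O(\log(1/\epsilon))$ suffices. □

The value $P^*$ could also be approached by a cutting-plane method that locates zeros at each iteration. The point of Theorem 4 is that a single conic model suffices. No restriction to a fixed subspace, polynomial or not, reaches a comparable size.

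**Proposition 1.** *Let $1<q\le\infty$, and suppose that $q'$ is not an even integer. There are constants $c,\kappa>0$, depending only on $q$, with the following property. For every subspace $X_N\subset L^q$ of dimension $N\ge1$, there is $a\in(0,1)$ such that restricting* (P) *to $X_N$, with $\gamma(t)=a-t$, $L=0$ and $M=1$, increases its value by at least $cN^{-\kappa}$.*

*Proof.* Put $\beta=q'-1$ and $x_a(t)=|t-a|^\beta\operatorname{sgn}(t-a)$. The optimal solution is $x^*=x_a/\|x_a\|_q$, and $\|x_a\|_q\le1$.

Fix an integer $m>\beta+1$. Since $x_0$ is not a polynomial on $[-1,1]$, there is a bounded function $\psi$, supported in $[-1,1]$ and orthogonal to $\mathcal P_{m-1}$, with $\int\psi x_0=1$. Taylor's formula gives $k(v):=\int\psi x_v=O(|v|^{\beta-m})$ as $|v|\to\infty$. Choose $H\ge1$ such that $\sum_{j\ne0}|k(jH)|\le\frac12$. For $j=1,\dots,N+1$, set

$$a_j=\frac j{N+2},\qquad\eta=\frac1{H(N+2)},\qquad\lambda_j(x)=\eta^{-1-\beta}\int_0^1\psi\Big(\frac{t-a_j}\eta\Big)x(t)\,dt.$$

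Then $\lambda_j(x_{a_i})=k((i-j)H)$.

Suppose that every $x_{a_i}$ is within $L^1$ distance $\delta$ of $X_N$, where $(N+1)\|\psi\|_\infty\eta^{-1-\beta}\delta<\frac12$. Applying the $\lambda_j$ to the approximants gives a strictly diagonally dominant matrix of order $N+1$ and rank at most $N$, which is impossible. For some $a=a_i$, every $x\in X_N$ therefore satisfies $\|x-x^*\|_1\ge cN^{-2-\beta}$.

For $q<\infty$, the modulus of convexity of $L^q$ has power type $\max\{2,q\}$ [7]. The objective gap of a feasible $x$ is therefore at least $c\|x-x^*\|_q^{\max\{2,q\}}$. For $q=\infty$, the gap equals $\int_0^1|t-a|\,|x-x^*|\,dt$. This is at least $\|x-x^*\|_1^2/8$, because $|x-x^*|\le2$. □

### Sobolev spaces

Fix $k\ge0$ and $1\le q<\infty$. The $W^{k,q}([0,1])$ norm of a polynomial is the $\ell_q$ norm of the vector $(\|p^{(j)}\|_q)_{0\le j\le k}$. For nonnegative $v$, the inequality $\|v\|_{\ell_q}\le1$ holds if and only if there are $w_j\ge0$ with $\sum_jw_j\le1$ and $v_j\le w_j^{1/q}$.

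Round $1/q$ to $O(\log(1/\epsilon))$ binary digits. This changes the $\ell_q$ norm by a factor of at most $1+\epsilon$, and each power constraint becomes a chain of $O(\log(1/\epsilon))$ geometric means. Theorem 3 therefore holds for the polynomials in the unit ball of $W^{k,q}([0,1])$, with a constant depending on $k$ and $q$. The case $q=\infty$ is treated in [3]. The polynomial scheme of [3] thus has a semidefinite formulation, to any prescribed accuracy in the norm constraint, in every Lebesgue space and every Sobolev space of integer order on a bounded interval.
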